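# Linear convergence of a scalar-model nonmonotone trust region method at singular minimizers of convex functions of two variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adaptive nonmonotone trust region method of Saeidian and Peyghami, with its lower bound on the scalar Hessian approximation removed. The objective is a $C^5$ convex function of two variables that grows at least quartically away from its minimizer, where the Hessian may be singular. Suppose that the parameters satisfy some explicit inequalities and that the memory exceeds a bound independent of the objective. We prove that every run then either converges R-linearly or approaches one particular zigzag, with error of order $k^{-1/2}$. Near the minimizer, only starting points in a cusp can lead to the zigzag. We also treat $\lambda y^2/2+bv^4/4$, for $\lambda$ below the upper safeguard and outside a countable set. With memory at least 6, weights at least $1/2$ and mild conditions on the radius update, an open sector of starting points gives the exact convergence factor $(1160/4879)^{1/7}$.

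**Keywords:** Trust region methods; Nonmonotone technique; Scalar approximation of the Hessian; Singular minimizer; Linear convergence.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Saeidian and Peyghami [13] solve (1) by a trust region method with the subproblem

$$\min\; g_k^Td+\tfrac12\gamma_k\|d\|^2\qquad s.t.\ \|d\|\le\Delta_k. \tag{2}$$

The scalar $\gamma_k$ is a safeguarded form of

$$\hat\gamma_k=\frac{4(f_{k-1}-f_k)+3g_k^Td_{k-1}+g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}, \tag{3}$$

which is due to Biglari and Solimanpur [4]. On quadratics it equals the Barzilai–Borwein (BB) quotient [3]. A trial step is judged by the ratio

$$r_k=\frac{R_k-f(x_k+d_k)}{Pred_k},\qquad R_k=\epsilon_kF_k+(1-\epsilon_k)f_k,\qquad F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}, \tag{4}$$

where $Pred_k$ is the decrease of the model. The term $F_k$ comes from Grippo et al. [11], and $R_k$ from Ahookhosh and Amini [1].

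One entry in Table 1 of [13] is not explained by the available theory. The problem Extended Tridiagonal 1 [2] is, in suitable orthonormal coordinates, a sum of copies of

$$f(y,v)=\frac\lambda2y^2+\frac b4v^4. \tag{5}$$

Its Hessian is singular at the minimizer. A gradient method with bounded steplengths cannot make $|v_k|$ decay faster than $k^{-1/2}$, unless it hits $v=0$ exactly. Yet the method reaches $\|g_k\|\le10^{-6}$ in 28 to 35 iterations. We therefore ask: *does it converge linearly at singular minimizers, and with what factor?*

The rate results known to us for methods of BB type in several variables need a positive definite Hessian. Barzilai and Borwein [3] and Dai [6] analyzed quadratics of two variables. Dai and Liao [7] proved R-linear convergence on strictly convex quadratics, and Yang and Yuan [14] recently found the sharp local factor, which tends to one as the Hessian becomes singular. Raydan [12] combined the BB step with a nonmonotone line search, and Dai [5] proved linear convergence of such searches on uniformly convex functions. In one variable, the secant method is known to converge linearly at a multiple root [10], but there is then no competition between a stiff direction and a flat one.

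For singular minimizers, the closest results are those of Davis, Drusvyatskiy and Jiang [9] and, in the convex case, Davis and Drusvyatskiy [8]. Under quartic growth, they combine short gradient steps with Polyak steps and reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ gradient evaluations. These results hold in every dimension. They are local, and they use the optimal value, or a lower bound on it at the cost of another logarithm.

In this paper we answer the question for convex functions of two variables with quartic growth. We remove the lower bound on $\gamma_k$, since it would keep the steplengths bounded. Under Assumptions A1 and A2 below and with a long enough memory, every run converges R-linearly or approaches an explicit zigzag (Theorem 1). All starting points near the minimizer and outside a cusp give linear convergence (Theorem 2). On this class, the linearly convergent runs need $O(\log(1/\varepsilon))$ gradient evaluations and no information about the optimal value. For (5) we find a seven-step cycle and, on an open set of starting points, the exact factor (Theorem 3). This factor is smaller than the corresponding one for the BB quotient.

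Section 2 states the algorithm and Section 3 contains the convergence analysis. Section 4 treats the function (5), and Section 5 lists what remains open.

## 2 The algorithm

The solution of (2) is a multiple of $-g_k$, so the method takes the following form.

**Algorithm 1:** *The method of [13] without the lower safeguard*

**Input:** $x_0$, $0<\mu<\mu_1<\mu_2<1$, $0<\sigma_0<1<\sigma_1$, $0<\epsilon_{\min}\le\epsilon_{\max}<1$, $M\in\mathbb N$, $\nu_{\max}\ge1$, and $\Delta_{\max},\gamma_{\max},\theta,\delta>0$.

**Step 0:** Set $k=0$ and $\gamma_0=\nu_0=1$.

**Step 1:** If $g_k=0$, stop. Choose $\epsilon_k\in[\epsilon_{\min},\epsilon_{\max}]$ and set $\Delta_k=\min\{\nu_k\|g_k\|/\gamma_k,\Delta_{\max}\}$.

**Step 2:** Set $\alpha_k=\min\{1/\gamma_k,\Delta_k/\|g_k\|\}$ and $d_k=-\alpha_kg_k$. Evaluate (4).

**Step 3:** If $r_k<\mu$, replace $\Delta_k$ by $\sigma_0\Delta_k$ and return to Step 2.

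**Step 4:** Set $x_{k+1}=x_k+d_k$.

**Step 5:** Set $\gamma_{k+1}=\hat\gamma_{k+1}$ if this is positive, and $\gamma_{k+1}=\delta/\|d_k\|^2$ otherwise. If $\gamma_{k+1}\ge\gamma_{\max}$, replace it by $\theta$.

**Step 6:** Set $\nu_{k+1}=\sigma_0\nu_k$ if $r_k<\mu_1$ (a *reduction*), $\nu_{k+1}=\min\{\sigma_1\nu_k,\nu_{\max}\}$ if $r_k>\mu_2$ (an *enlargement*), and $\nu_{k+1}=\nu_k$ otherwise. Increase $k$ and return to Step 1.

**Remark 1.** In [13], $\gamma_{k+1}$ is also reset when it falls below a small threshold. The two algorithms generate the same iterates until this first happens.

**Remark 2.** Let $h_k(s)$ be the second derivative of $f$ at $x_k+sd_k$ in the direction $g_k/\|g_k\|$. Taylor's formula gives

$$\hat\gamma_{k+1}=\int_0^1(4s-1)h_k(s)\,ds,\qquad f_k-f_{k+1}=\alpha_k\|g_k\|^2\Big(1-\frac{\alpha_kq_k}2\Big), \tag{6}$$

where $q_k=\int_0^12(1-s)h_k(s)\,ds$. With $t_k=\alpha_k\gamma_k\in(0,1]$ we have $Pred_k=\alpha_k\|g_k\|^2(1-t_k/2)$. Since $R_k\ge f_k$,

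$$r_k\ge\frac{2-\alpha_kq_k}{2-t_k}. \tag{7}$$

The same bound holds for every trial step. The ratio is thus at least $1-o(1)$ if $\alpha_kq_k=o(1)$ or $q_k\le(1+o(1))\gamma_k$. In particular, the inner loop is finite.

**Remark 3.** We call step $k$ *full* if $\alpha_k=1/\gamma_k$, and *cut* if a trial step was rejected in iteration $k$. If the step is not cut and $\|d_k\|<\Delta_{\max}$, then $\alpha_k=\min\{1,\nu_k\}/\gamma_k$. If it is cut, the last rejected steplength $\alpha'$ lies in $(\alpha_k,\alpha_k/\sigma_0]$, and the corresponding mean curvature $q'$ satisfies

$$\tfrac12\alpha'^2q'\|g_k\|^2>(1-\mu)\alpha'\|g_k\|^2+R_k-f_k. \tag{8}$$

## 3 Convergence analysis

The following assumptions hold throughout this section.

**A1.** The function $f:\mathbb R^2\to\mathbb R$ is convex and $C^5$. It has a minimizer $x^*$ near which $f(x)-f(x^*)$ is at least a positive multiple of $\|x-x^*\|^4$. Moreover, $\|\nabla^2f(x^*)\|<\gamma_{\max}$.

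**A2.** $\ \mu_1\le\frac14$, $\ 2(1-\mu)\sigma_0>1$, $\ \sigma_0^2\sigma_1>1$ and $\ \sigma_0^2\nu_{\max}\ge1$.

The values $\mu=0.1$, $\mu_1=0.25$, $\sigma_1=4$, $\nu_{\max}=256$ of [13] satisfy A2 with $\sigma_0=0.6$, but not with the value $\sigma_0=0.5$ used there.

We take $x^*=0$ and $f(0)=0$. By A1, the level sets are compact and shrink to the origin. Finite termination counts as linear convergence, so we consider only infinite runs.

**Lemma 1.** *The sequence $\{F_k\}$ decreases to zero. With $\eta_0=\frac\mu2(1-\epsilon_{\max})^{M+1}$,*

$$F_k-F_{k+M+1}\ge\eta_0\big(F_k-f_k+\|g_k\|\|d_k\|\big). \tag{9}$$

*Proof.* Acceptance gives $f_{j+1}\le R_j-\frac\mu2\|g_j\|\|d_j\|\le F_j$, so $F_j$ is nonincreasing. For $j\ge k$ it follows that

$$F_k-f_{j+1}\ge(1-\epsilon_{\max})(F_k-f_j)+\tfrac\mu2\|g_j\|\|d_j\|.$$

Applying this for $j=k,\dots,k+M$ proves (9).

Suppose that $\lim F_k>0$. By (9), $f_k$ has the same limit, so $\|g_k\|$ is bounded away from zero and $d_k\to0$. By Remarks 2 and 3, all late steps are uncut and are enlargements. Hence $\nu_k$ is bounded away from zero. Since $\gamma_k$ is bounded above, Remark 3 contradicts $d_k\to0$. □

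For $0<\eta\le1$, inequality (9) shows that

$$\|g_k\|\|d_k\|\ge\eta f_k\quad\Longrightarrow\quad F_{k+M+1}\le(1-\eta_0\eta)F_k. \tag{10}$$

By convexity, the premise holds whenever $\|d_k\|\ge\eta\|x_k\|$. We first deal with the two cases in which $f$ has a single scale.

**Lemma 2.** *If $\nabla^2f(0)$ is zero or nonsingular, then $x_k\to0$ R-linearly.*

*Proof.* Let $m=4$ or $m=2$, respectively, and write $G=\nabla^2f(x)$ and $g=\nabla f(x)$. Near zero, $\|G\|=O(\|x\|^{m-2})$, $\|g\|=\Theta(\|x\|^{m-1})$ and $Gx=(m-1)g+O(\|x\|^m)$. The inequality $(g^TGg)(x^TGx)\ge(g^TGx)^2$ then gives $h_k(0)=\Theta(\|x_k\|^{m-2})$.

Call step $k$ short if $\|d_k\|<\eta\|x_k\|$, where $\eta$ is small and fixed. For a late short step, $h_k(s)=(1+O(\eta))h_k(0)$ on $[0,1/\sigma_0]$, and $\alpha_kh_k(0)=O(\eta)$. So the step is uncut and is an enlargement, and $\gamma_{k+1}=\hat\gamma_{k+1}=O(\|x_{k+1}\|^{m-2})$. If step $k+1$ is also short, Remark 3 gives $\nu_{k+1}=O(\eta)$, and hence $\nu_{k+2}=\sigma_1\nu_{k+1}$.

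Now $\nu_k$ is bounded, and at late iterations it decreases only at steps that are not short, by the factor $\sigma_0$. Therefore a fixed positive proportion of the first $k$ steps are not short, for all large $k$. The claim follows from (10). □

In the remaining lemmas the Hessian has rank one. Choose orthonormal coordinates $x=(y,v)$ with $\nabla^2f(0)=\mathrm{diag}(\lambda,0)$, and write $\nabla f=(u,p)$. The symbol $o(1)$ denotes a quantity that is uniformly small when the points involved are close to zero, and $\sim$ denotes equality up to a factor $1+o(1)$.

The nonnegative function $f_{vv}$ vanishes at zero, so its gradient vanishes there too (cf. [8, Lemma 3.1]). With $b=f_{vvvv}(0)/6>0$, Taylor's formula gives

$$f_{yy}=\lambda+O(\|x\|),\quad f_{yv}=O(|y|+v^2),\quad f_{vv}=3bv^2+O(|y|\|x\|+|v|^3), \tag{11}$$

$$u=(\lambda+o(1))y+O(|v|^3),\qquad p=bv^3+O(y^2+v^4). \tag{12}$$

Let $\psi(v)=\min_yf(y,v)$, the value of $f$ on the ravine of [9]. Then

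$$\psi'(v)\sim bv^3,\qquad f-\psi(v)\sim\frac{u^2}{2\lambda},\qquad f=\Theta(y^2+v^4). \tag{13}$$

We describe the direction of the gradient by $w=|u/p|\in[0,\infty]$ and $c=|u|/\|\nabla f\|$, so that $c^2=w^2/(1+w^2)$. By (12), $|y|=O((1+w)|v|^3+wy^2)$. Hence

$$w\|x\|=o(1)\quad\Longrightarrow\quad |y|=O\big((1+w)|v|^3\big)=o(v^2),\quad p\sim bv^3. \tag{14}$$

**Lemma 3.** *Consider a trial segment $(y(s),v(s))$, $0\le s\le1$, that starts at $x_k$ and lies near zero. Let $Y=\max|y(s)|$ and $V=\max|v(s)|$, and let $\tilde x$ be any point of the segment. Then*

$$h_k(s)=c_k^2f_{yy}(\tilde x)+O(Y+V^2), \tag{15}$$

$$h_k(s)=\lambda c_k^2+3bv(s)^2+o(c_k^2+V^2). \tag{16}$$

*Proof.* We have $h_k=c_k^2f_{yy}\pm2c_k(1-c_k^2)^{1/2}f_{yv}+(1-c_k^2)f_{vv}$. The length of the segment times $c_k$ is at most $2Y$, so (11) gives (15). By (12), $Y=o(c_k)+O(V^3)$. Hence $c_kY$, $c_kV^2$, $Y^2$ and $YV$ are all $o(c_k^2+V^2)$, and (11) gives (16). □

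Combining (6) and (16), we obtain

$$\hat\gamma_{k+1}=\lambda c_k^2+b\,v_{k+1}(2v_{k+1}+v_k)+o(c_k^2+V^2). \tag{17}$$

Since $\alpha_k\le1/\gamma_k$, relation (12) also shows that, near zero,

$$|y_k|\le v_k^2\ \text{ and }\ \gamma_k\ge2bv_k^2\quad\Longrightarrow\quad\tfrac13\le v_{k+1}/v_k<1. \tag{18}$$

Call the index $k$ *regular* if $w_k\ge1$ or $\gamma_k\ge2bv_k^2$.

**Lemma 4.** *Let $k_0$ be regular and $F_{k_0}$ sufficiently small. Then every $k\ge k_0$ is regular, and*

$$q_k\le(1+o(1))(\lambda c_k^2+3bv_k^2),\qquad \gamma_{k+1}=\hat\gamma_{k+1}\ge(1-o(1))(\lambda c_k^2+3bv_{k+1}^2). \tag{19}$$

*A run with only finitely many regular indices converges R-linearly.*

*Proof.* Let $k$ be regular. If $w_k\ge1$, then $V^2=o(c_k^2)$. Otherwise (14) and (18) apply. In both cases (16) and (17) give the bounds in (19). Step 5 returns $\hat\gamma_{k+1}$ because $0<\hat\gamma_{k+1}\le\lambda+o(1)<\gamma_{\max}$. By (19), $k+1$ is regular.

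If no late index is regular, then eventually $w_k<1$ and $\gamma_{k+1}=\hat\gamma_{k+1}<2bv_{k+1}^2$. By (14), $v_{k+1}/v_k<1$, and then (17) forces $v_{k+1}/v_k<1/3$. Thus $\|d_k\|\ge\|x_k\|/2$ for all large $k$, and (10) applies. □

The next lemma shows that the factor $\nu_k$ eventually stops restricting the step.

**Lemma 5.** *Let $k_0$ be as in Lemma 4. There is an index $i>k_0$ with $\nu_i\ge\sigma_0^{-2}$. For every such $i$, we have $\nu_k\ge1$ for all $k\ge i$.*

*Proof.* Suppose that iteration $k>k_0$ is a reduction. By (7) and A2, $\alpha_kq_k>\frac32+\frac14t_k$. Hence $q_k>\frac74\gamma_k$ and $\gamma_k<0.6\lambda$. We claim that $w_{k+1}\ge3/2$. Put $\xi=\lambda\alpha_kc_k^2$ and fix a small constant $c_*>0$.

**Case I.** $c_k\ge c_*$. Here $\xi\ge\frac32-o(1)$. Since $\nabla^2f=\mathrm{diag}(\lambda,0)+o(1)$, we have $|u_{k+1}|\sim(\lambda\alpha_k-1)|u_k|$ and $|p_{k+1}|\le|p_k|+o(|u_{k+1}|)$. Thus

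$$\frac1{w_{k+1}}\le\frac{1+o(1)}{(\lambda\alpha_k-1)w_k}+o(1). \tag{20}$$

The claim follows from $(\lambda\alpha_k-1)w_k=(\xi-1)w_k+\xi/w_k\ge2\sqrt{\xi(\xi-1)}\ge\sqrt3-o(1)$.

**Case II.** $c_k<c_*$. By (19), $\frac32<\alpha_kq_k\le(1+o(1))(\xi+1)$. So $\xi\ge\frac13$ and $|y_{k+1}-y_k|\ge|p_k|/(3\lambda c_*)$. If $w_{k+1}<3/2$, then (14) and (18) give $|y_k|+|y_{k+1}|=O(|p_k|)$. This is impossible for small $c_*$.

The claim and (19) give $\gamma_{k+2}\ge2\lambda/3$. If $j\ge k+2$ is another reduction, there is therefore $l\in[k+2,j)$ with $\gamma_l\ge2\lambda/3>\gamma_{l+1}$. Since $q_l=\gamma_{l+1}+o(1)$, iteration $l$ is an enlargement by Remark 2. So a string of iterations with no enlargement contains at most two reductions. With A2, this proves the second assertion.

If iteration $k$ is not an enlargement, (7) gives $q_k\ge(2-\mu_2)\gamma_k$. By (19), $c_k>0$ and $c_k^2\ge\frac12(3-\mu_2)c_{k-1}^2$. This cannot hold for all large $k$, so there are infinitely many enlargements. The values $\nu,\nu'$ produced by successive enlargements satisfy $\nu'\ge\min\{\sigma_0^2\sigma_1\nu,\nu_{\max}\}$. This proves the first assertion. □

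Fix an index $k_1>k_0$ such that $\nu_k\ge1$ for all $k\ge k_1$. In Lemmas 6–9 all indices are at least $k_1$, so every step is either full or cut. Put

$$\tau_k=f_{yy}(x_k)\alpha_k,\qquad\bar\tau_k=f_{yy}(x_k)/\gamma_k\ge\tau_k,$$

and fix $\tau_*$ with $1<\tau_*<\min\{2(1-\mu)\sigma_0,3/2\}$. Both $\gamma_k$ and $q'$ are at most $\lambda+o(1)$, so (8) gives

$$\tau_k\ge\tfrac12\ \text{ always},\qquad\tau_k\ge\tau_*\ \text{ if step $k$ is cut}. \tag{21}$$

Define the *level* $L_k=\max\{\tau_k,w_k^2\}$. For a small $\omega>0$, call $k$ *quiet* if $L_k\|x_k\|^2\le\omega$. We shall show that an index which is not quiet gives the decrease (10) and leaves a high level behind, and that during quiet iterations the memory makes the level grow geometrically.

In Lemmas 6 and 7, the terms $o(1)$ are small when both $\omega$ and $F_{k_0}$ are small. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend **only on $\mu$, $\sigma_0$ and $\epsilon_{\min}$**.

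**Lemma 6.** *Let $k$ and $k+1$ be quiet. Then $|v_{k+1}|<|v_k|$, $p_{k+1}\sim p_k$, and*

$$\psi(v_k)-\psi(v_{k+1})\sim\tau_kp_k^2/\lambda, \tag{22}$$

$$1/\bar\tau_{k+1}=c_k^2+O(v_k^2), \tag{23}$$

$$w_{k+1}=(1+o(1))|1-\tau_k|w_k+O\big((\tau_k+w_k)v_k^2\big). \tag{24}$$

*If step $k$ is cut, then $\tau_kc_k^2\ge1$ and*

$$w_{k+1}^2\asymp\tau_k^2w_k^2\gtrsim H_k:=\lambda\big(F_k-\psi(v_k)\big)/p_k^2. \tag{25}$$

*Proof.* By (14), $1-v_{k+1}/v_k=\alpha_kp_k/v_k$ is positive and $O(\omega)$. With (13), this gives the first claims and (22). On the segment we have $Y\le v_k^2$, so (15) gives (23). Integrating (11) along the step yields

$$u_{k+1}=(1-\tau_k)u_k+O(\tau_k\|d_k\||u_k|)+O(\tau_kv_k^2|p_k|).$$

Here $\|d_k\|w_k\le(1+w_k)|y_{k+1}-y_k|\le2(1+w_k)v_k^2$. Dividing by $|p_{k+1}|$ and using $\tau_k\le|1-\tau_k|+1$ proves (24).

For a cut step, (15) on the rejected segment gives $q'=f_{yy}(x_k)c_k^2+O(v_k^2)$. Since $\alpha'v_k^2=o(1)$, inequality (8) becomes

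$$\tfrac12f_{yy}(x_k)\alpha'^2u_k^2\ge(1-\mu-o(1))\alpha'\|g_k\|^2+R_k-f_k.$$

By A2, $\tau_kc_k^2\ge1$. Also $\tau_k^2u_k^2\gtrsim\lambda(R_k-f_k)$, while $u_k^2\gtrsim\lambda(f_k-\psi(v_k))$ by (13). Since $R_k-\psi(v_k)\ge\epsilon_{\min}(F_k-\psi(v_k))$, we get $\tau_k^2w_k^2\gtrsim H_k$. Finally, $w_k\ge\tau_k^{-1/2}\ge|v_k|/\sqrt\omega$, so the error in (24) is $o(\tau_kw_k)$. With (21), this proves (25). □

The recurrence (27) below and its complex form are those of the quadratic analysis in [3, 6].

**Lemma 7.** *There are $K\ge3$ and $N_0\ge4$, depending only on $\mu,\sigma_0,\epsilon_{\min}$, such that the following holds for $M\ge N_0$ and small $\omega$. If $k,\dots,k+N_0$ are quiet and $L_k\ge K$, then $L_j>2L_k$ for some $j\in(k,k+N_0]$.*

*Proof.* The constants are chosen in the order $K$, $N_0$, $\omega$. Renumber so that $k=0$, put $\Lambda=L_0$, and suppose that $L_j\le2\Lambda$ for $0\le j\le N_0$. All indices below lie in this range. We have $v_j^2=o(1/\Lambda)$, $p_j\sim p_0$ and $F_j\ge f_0$. By (13) and (22),

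$$H_j\gtrsim w_0^2+\tau_0+\dots+\tau_{j-1}\ge\Lambda\qquad(j\ge1).$$

So (25) shows that a cut step $j$ with $1\le j<N_0$ satisfies

$$\tau_jw_j\asymp w_{j+1}\asymp\sqrt\Lambda,\qquad\tau_0+\dots+\tau_{j-1}\lesssim\Lambda. \tag{26}$$

*Cuts are frequent.* Put $z_j=\log w_j$. We claim that if $|z_i|\ge\frac14\log\Lambda$, then one of the steps $i+1,\dots,i+9$ is cut.

Suppose that they are all full. For $i\le j\le i+8$, the bound on the levels and (23) show that $c_j^2$ and $1-c_j^2$ are at least $1/(3\Lambda)$. Hence $|z_j|\le\log\Lambda$ and $\tau_{j+1}-1\sim w_j^{-2}$. For $i<j\le i+7$ we also have $(\tau_j+w_j)/\Lambda\lesssim|1-\tau_j|w_j+w_{j+1}$. So (24) gives

$$z_{j+1}=z_j-2z_{j-1}+o(1). \tag{27}$$

Let $\kappa=(1+\sqrt{-7})/2$ and $\zeta_j=z_{j+1}-\bar\kappa z_j$. Then $\zeta_j=\kappa\zeta_{j-1}+o(1)$, $|\kappa|=\sqrt2$ and $|\zeta_j|\ge|z_j|$. Therefore $|\zeta_{i+7}|\ge\frac14(1.4)^7\log\Lambda>(1+\sqrt2)\log\Lambda$. This contradicts the bounds on $z_{i+7}$ and $z_{i+8}$.

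For large $K$, the claim applies with $i=0$ or $i=1$. Indeed, if $|z_0|<\frac14\log\Lambda$, then $\tau_0=\Lambda$, and (24) gives $w_1\ge\Lambda^{1/4}$. By (26), it also applies with $i=j+1$ after a cut step $j\ge1$. Thus the first such cut has $j\le10$, and successive cuts are at most 10 steps apart.

*Each cut is followed by a long step.* Call a step long if $\tau\gtrsim\Lambda$. By (26), it suffices to show that $w_i^2\gtrsim\Lambda$ forces a long step among $i+1,\dots,i+7$.

By (23), $|\bar\tau_{i+1}-1|\lesssim1/\Lambda$. For large $K$, (21) shows that step $i+1$ is full. Then (24) and (23) give

$$w_{i+2}\lesssim(1+w_{i+1})/\Lambda\lesssim\Lambda^{-1/2},\qquad\bar\tau_{i+3}\gtrsim\Lambda.$$

If step $i+3$ is full, it is long. Otherwise $\tau_{i+3}w_{i+3}\asymp w_{i+4}\asymp\sqrt\Lambda$, and there are two cases.

**Case I.** $w_{i+1}\ge1$. Then $\tau_{i+2}\le3$, so $w_{i+3}\lesssim\Lambda^{-1/2}$ and step $i+3$ is long.

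**Case II.** $w_{i+1}<1$. Then $w_{i+2}\lesssim1/\Lambda$ and $w_{i+3}\lesssim\tau_{i+2}/\Lambda$. So either step $i+2$ is long or $w_{i+3}\le1$. In the latter case $\bar\tau_{i+4}\ge3/2$, and hence $\tau_{i+4}\ge\tau_*$, whether that step is full or cut. Thus $w_{i+5}\gtrsim\sqrt\Lambda$, and $w_{i+5}\ge1$ for large $K$. Repeat the argument with $i+4$ in place of $i$. Case II cannot occur this time, so step $i+7$ is long.

Now take a cut step $j$ with $N_0-20\le j<N_0$. For large $N_0$, the number of long steps before it is at least a fixed multiple of $N_0$. Hence $\tau_0+\dots+\tau_{j-1}\gtrsim N_0\Lambda$, which contradicts (26) when $N_0$ is large enough. □

We now fix $M\ge N_0$ and $\omega$, and take $F_{k_0}$ small in terms of $\omega$. In Lemmas 8 and 9, constants may depend on $f$ and $\omega$, and $o(1)$ refers to $F_{k_0}\to0$.

**Lemma 8.** *There is $\eta\in(0,1]$ such that $\|g_k\|\|d_k\|\ge\eta f_k$ whenever $k$ is not quiet. If in addition $k+1,\dots,k+4$ are quiet, then one of them has level at least $\eta f_k^{-1/2}$.*

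*Proof.* We decrease $\eta$ finitely many times without renaming it. For the second assertion, it suffices to show that $f_k-\psi(v_{k+1})\ge\eta f_k$ and that $\gamma_j=O(\sqrt{f_k})$ for some $j\in\{k+1,k+3\}$. Indeed, if step $j$ is full, then $\tau_j\ge\eta f_k^{-1/2}$. If it is cut, we use $F_j\ge f_k$, $\psi(v_j)\le\psi(v_{k+1})$ and $v_j^4=O(f_k)$ in (25), and obtain $w_{j+1}^2\ge\eta f_k^{-1/2}$.

**Case I.** $w_k^2\|x_k\|^2>\omega$. Then $u_k^2\ge\eta f_k$. This follows from (12) and (13) if $|y_k|\ge v_k^2$, and from $u_k^2>\omega p_k^2/\|x_k\|^2$ otherwise. It gives the first assertion by (21), and also $f_k-\psi(v_k)\ge\eta f_k$.

Suppose that the next four indices are quiet. Then

$$|v_{k+1}-v_k|=|y_{k+1}-y_k|/w_k=o(|y_k|+v_{k+1}^2).$$

So $v_{k+1}=(1+o(1))v_k+o(|y_k|)$, and $\psi(v_{k+1})=\psi(v_k)+o(f_k)$. On step $k$, both $Y+V^2$ and $1-c_k^2$ are $O(\sqrt{f_k})$. By (15), $\bar\tau_{k+1}=1+O(\sqrt{f_k})$. Step $k+1$ is therefore full, and (24) gives $w_{k+2}=O((1+w_{k+1})\sqrt{f_k})$. If $w_{k+1}^2\ge f_k^{-1/2}$, the assertion holds already. Otherwise $w_{k+2}^2=O(\sqrt{f_k})$, and $\gamma_{k+3}=O(\sqrt{f_k})$ by (23).

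**Case II.** $w_k^2\|x_k\|^2\le\omega<\tau_k\|x_k\|^2$. By (14), (18) and (19), we have $f_k=\Theta(v_k^4)$ and $\frac13\le v_{k+1}/v_k\le1-\eta$. This gives the first assertion and $f_k-\psi(v_{k+1})\ge\eta f_k$. If $k+1$ is quiet, then $Y\le v_k^2$, so $w_k=|y_{k+1}-y_k|/|v_{k+1}-v_k|=O(|v_k|)$. By (15), $\gamma_{k+1}=O(v_k^2)=O(\sqrt{f_k})$. □

**Lemma 9.** *If some index $k\ge k_1$ is not quiet or has $L_k\ge K$, then $x_k\to0$ R-linearly.*

*Proof.* Suppose first that all indices are quiet. By Lemma 7, the levels double along a sequence with gaps at most $N_0$. Since $|v_j|$ decreases, $\|x_j\|\le2|v_j|$ and $v_j^2\le\omega/L_j$, the claim follows.

Next let $k$ not be quiet, and let $k+1,\dots,j$ be quiet, with $j\ge k+4$. As $f_k$ is small, $\eta f_k^{-1/2}\ge K$. Lemmas 8 and 7 give an index $i\in(k,j]$ with $L_i\ge\eta f_k^{-1/2}2^{\lfloor(j-k-4)/N_0\rfloor}$. Since $f_j=O(v_i^4)=O(L_i^{-2})$,

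$$f_j\le C\,4^{-(j-k)/N_0}F_k. \tag{28}$$

After increasing $C$, this also holds for $k<j<k+4$.

Given an index $k$ that is not quiet, let $k'\le\infty$ be the first such index after $k+M$. Apply (10) at $k$, and (28) at the last index in $[k,k+M]$ that is not quiet. Using $F_j\le F_{j-1}\le F_k$, we find for $k+M<j\le k'$ that

$$F_j\le\min\{1-\eta_0\eta,\ C'4^{-(j-k)/N_0}\}F_k\le\vartheta^{j-k}F_k,$$

where $\vartheta<1$ does not depend on $k$. Repeating this from $k'$ gives $F_j=O(\vartheta^j)$. Quartic growth completes the proof. □

We can now prove the main result.

**Theorem 1.** *Suppose that A1 and A2 hold. There is $M_0$, depending only on $\mu$, $\sigma_0$ and $\epsilon_{\min}$, such that for $M\ge M_0$, every $x_0\in\mathbb R^2$ and every choice of the weights $\epsilon_k$, one of the following holds:*

i) *$x_k$ converges to $x^*$ R-linearly.*

ii) *$\nabla^2f(x^*)$ has rank one, only finitely many trial steps are rejected, and*

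$$w_k\to1,\qquad\gamma_k\to\frac\lambda2,\qquad k\|x_k-x^*\|^2\to\frac\lambda{4b}.$$

*Proof.* Let $M\ge N_0$ and suppose that i) fails. By Lemmas 2, 4 and 5, the rank is one and the indices $k_0,k_1$ exist. By Lemma 9, every $k\ge k_1$ is quiet and has $L_k<K$. So $L_k\|x_k\|^2\to0$, and the terms $o(1)$ in Lemma 6 tend to zero as $k\to\infty$.

Since $F_k\ge\psi(v_{k-M})$, relations (21) and (22) give $H_k\gtrsim M$ for large $k$. By (25), a late cut would give $K\gtrsim M$. Choose $M_0\ge N_0$ so large that this is impossible. Then all late steps are full.

The derivation of (27) now applies with $\Lambda=K$. It shows that $\zeta_k$ is bounded and that $\zeta_k-\kappa\zeta_{k-1}\to0$. Hence $\limsup|\zeta_k|=\sqrt2\limsup|\zeta_k|$, and $\zeta_k\to0$. So $w_k\to1$, and $\gamma_k\to\lambda/2$ by (23). Finally, $v_{k+1}=v_k-(2b/\lambda+o(1))v_k^3$. Thus $v_{k+1}^{-2}-v_k^{-2}\to4b/\lambda$, and $\|x_k\|\sim|v_k|$ gives the last limit. □

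In case ii), successive gradients become orthogonal, as in the zigzag of steepest descent. Note that every run with infinitely many rejected steps converges linearly. The next result shows that ii) is exceptional near the minimizer.

**Theorem 2.** *In the setting of Theorem 1, let $\nabla^2f(x^*)$ have rank one. There are a neighborhood $U$ of $x^*$ and a constant $C$ such that i) holds for every $x_0\in U$ with $|y_0|\ge C|v_0|^3$. The remaining points fill a fraction $O(r^2)$ of the disc of radius $r$ about $x^*$.*

*Proof.* By (14), it suffices to treat $w_0\ge K'$ for a large constant $K'$. The index $k_0=0$ is regular. For large $K'$ and small $U$, $\gamma_1$ is as close to $\lambda$ as we wish. By Remark 2, step 1 is uncut and is an enlargement.

If iteration 0 is not a reduction, then $\nu_1\ge1$ and $\nu_2\ge\sigma_0^{-2}$, so Lemma 5 allows $k_1=1$. If it is a reduction, the argument for (20) gives $w_1\ge K'/3$. Then step 2 is also uncut and is an enlargement. So $\nu_2\ge1$ and $\nu_3\ge\sigma_0^{-2}$, and we may take $k_1=2$.

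In both cases, step $k=k_1$ is full and $\tau_k$ is as close to one as we wish. Suppose that all indices from $k$ on are quiet and have level below $K$. By (24), $w_{k+1}$ and then $w_{k+2}$ are as small as we wish. So $\bar\tau_{k+2}\ge K$ and $c_{k+2}^2\le1/K$. By Lemma 6, $\tau_{k+2}\ge K$, whether that step is full or cut. This contradiction shows that Lemma 9 applies. □

**Remark 4.** In case i), the tolerance $\|g_k\|\le\varepsilon$ is reached with $O(\log(1/\varepsilon))$ gradient evaluations. By (8), the length of a cut step is at least a fixed multiple of $\|g_k\|$. Each iteration therefore has $O(\log(1/\varepsilon))$ rejections, and there are $O(\log^2(1/\varepsilon))$ function evaluations in all.

## 4 The exact rate on a test problem

In this section we compute the rate on the function (5). Assumption A2 and the bound $M_0$ are not needed here.

Let $j\ge0$ be the least integer for which $\chi_j=(2-\sigma_0^j\lambda)/(2-\sigma_0^j)$ is at least $\mu$. Call $\lambda$ *exceptional* if $\sigma_0^j\lambda=1$ or $\chi_j\in\{\mu,\mu_1\}$. There are only countably many exceptional values.

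**Theorem 3.** *Let $f$ be given by (5), where $b>0$ and $\lambda\in(0,\gamma_{\max})$ is not exceptional. Let $M\ge6$, $\epsilon_{\min}\ge\frac12$, $\mu_2\le0.95$ and $\sigma_0\sigma_1\ge1$. There is an open circular sector with vertex at the minimizer such that, for every $x_0$ in it, no trial step is rejected after iteration 0 and*

$$\lim_{k\to\infty}\|x_k\|^{1/k}=\Big(\frac23\cdot\frac57\cdot\frac{12}{17}\cdot\frac{29}{41}\Big)^{1/7}=\Big(\frac{1160}{4879}\Big)^{1/7}=0.8144\ldots$$

*Proof.* We first compute an orbit of full steps, and then show that the algorithm follows it. Full steps and their ratios are invariant under rescaling of $x$ and $f$, so in computing them we take $\lambda=b=1$. By (6), they satisfy

$$y_{k+1}=\Big(1-\frac1{\gamma_k}\Big)y_k,\quad v_{k+1}=\Big(1-\frac{v_k^2}{\gamma_k}\Big)v_k,\quad\gamma_k=\frac{w_{k-1}^2+e_k}{1+w_{k-1}^2},\quad e_k=v_k(2v_k+v_{k-1}). \tag{29}$$

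*One cycle.* Let $x_1$ come from $x_0$ by a gradient step, with $v_0=v>0$, $|y_0|=Av$ and $|y_1|=Bv$. Let $(A,B)$ range over a compact subset of $(0,\infty)^2$, and write $\approx$ for equality up to a factor $1+O(v^2)$. Since $w_0=A/v^2$ and $w_1\approx B/v^2$, (29) gives

$$|y_2|\approx\frac{Bv^5}{A^2},\qquad|y_3|\approx\frac{v^9}{A^2B},\qquad v_1\approx v_2\approx v_3\approx v.$$

Thus $w_2=O(v^2)$ and $w_3=O(v^6)$. Put $\rho_k=v_{k+1}/v_k$. As long as $w_{k-1}=O(v^2)$, we have

$$\gamma_k\approx e_k,\qquad|y_{k+1}|\approx\frac{|y_k|}{e_k},\qquad\rho_k\approx\frac{1+\rho_{k-1}}{1+2\rho_{k-1}}.$$

This gives $w_4=O(v^4)$ and $w_5=O(v^2)$, so it applies for $k=3,4,5,6$. The four ratios are $\frac23,\frac57,\frac{12}{17},\frac{29}{41}$, and $v_7\approx\rho v$ with $\rho=1160/4879$.

We also have $e_3\approx3v^2$, $e_4\approx\frac{14}9v^2$, $e_5\approx\frac{340}{441}v^2$ and $v_6\approx\frac{40}{119}v$. Therefore

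$$W:=w_6\approx\frac D{A^2B},\qquad D=\frac{189}{680}\Big(\frac{119}{40}\Big)^3=7.318\ldots$$

Now $|y_7-y_6|=W|v_7-v_6|$, $y_6=O(v^3)$ and $|y_8|\approx|y_7|/W^2$. With $a=12/29$, the data of the next cycle are

$$A'=\frac{|y_7|}{v_7}\approx aW,\qquad B'=\frac{|y_8|}{v_7}\approx\frac aW,\qquad W'\approx\frac{D}{a^3W}=\frac{103.29\ldots}{W}. \tag{30}$$

The last map is an involution, so $W''\approx W$. The errors are summable because $v$ decreases geometrically from cycle to cycle. If $6.1\le W\le6.9$ in the first cycle and $v$ is small, induction shows that $W$ lies alternately in $(6,7)$ and $(14.7,17.3)$ forever. Then $\|x_k\|=\Theta(\rho^{k/7})$.

*Acceptance.* Suppose also that $B<A$ in the first cycle. There $A^3>A^2B\approx D/W$ gives $A>1$, so $\rho A'\approx\rho aW<0.69A$. In later cycles, (30) gives $\rho A'/A\le(1+o(1))\,17.3\rho/6<0.69$. Hence $\rho A'<0.7A$ in every cycle. We check the seven steps of a cycle.

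- In steps 1 and 2, $q_k\le1\approx\gamma_k$. In steps 3, 4 and 5, $q_k\le(3+o(1))v_k^2\le(1+o(1))\gamma_k$. By (7), all five ratios are at least $1-o(1)$.
- In step 6, $Pred_6=O(v^4)$. Since $M\ge6$, we have $R_6-f_7\ge\frac12f_0-f_7\ge\frac12(0.01-o(1))A^2v^2$. So $r_6>1$.
- In step 7, $q_7\le1$ and $1/\gamma_7\approx1+W^{-2}$. So $r_7\ge1-W^{-2}-o(1)>0.95$.

All these iterations are enlargements, and neither $\Delta_{\max}$ nor the safeguards of Step 5 interfere. Therefore, if $\nu_1\ge1$, the algorithm follows the computed orbit.

*The start.* Return to the original $\lambda$, and let $y_0/v_0$ range over a compact subset of $(0,\infty)$, with $v_0>0$ small. The trial steplengths of iteration 0 are $\sigma_0^i$, and their ratios are $\chi_i+o(1)$. Since $\lambda$ is not exceptional, $\alpha_0=\sigma_0^j$, and $\beta=|y_1/y_0|=|1-\sigma_0^j\lambda|$ lies in $(0,1)$.

If $\chi_j>\mu_1$, then $\nu_1\ge1$. Otherwise $\nu_1=\sigma_0$, the next step is accepted with $\lambda\alpha_1=\sigma_0+o(1)$ and is an enlargement, and $\nu_2\ge1$. In this case we start the first cycle at $x_1$, with $\beta=1-\sigma_0+o(1)$. In both cases $B=\beta A<A$. It remains to choose the sector so that $D/(\beta A^3)\in(6.2,6.8)$. □

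**Remark 5.** Without an acceptance test, the computation of the cycle applies to any fixed $A,B>0$ and small $v$. It also applies to the BB quotient $d_{k-1}^T(g_k-g_{k-1})/\|d_{k-1}\|^2$, for which $e_k=v_k^2+v_kv_{k-1}+v_{k-1}^2$. The four ratios are then $\frac23,\frac{15}{19},\frac{646}{871},0.7599\ldots$, and the factor is $0.8406\ldots$. On these orbits, the function values in (3) save about 15% of the iterations.

**Remark 6.** Extended Tridiagonal 1 has $\lambda=4$. With $\mu=0.1$ and $\mu_1=0.25$, this value is not exceptional for $\sigma_0=0.6$. It is exceptional for $\sigma_0=0.5$, because the steplength $1/4$ annihilates $y$. Theorem 3 therefore does not describe the particular runs reported in [13].

## 5 Conclusion

For $C^5$ convex functions of two variables with quartic growth, a singular Hessian need not make the method of [13] sublinear once its lower safeguard is removed. Under A1 and A2 and with a long enough memory, the only alternative to linear convergence is one explicit zigzag. On the model function (5), an open set of runs follows a seven-step cycle with factor $(1160/4879)^{1/7}$.

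We have not computed $M_0$, and we do not claim that $M=10$ or $\sigma_0=0.5$ suffices in Theorem 1. We have also not shown that the zigzag starting points form a null set. The proofs use convexity and $n=2$ in an essential way, so curved nonconvex valleys and higher dimensions remain open.
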